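\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\providecommand{\vc}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Communication/Computation Tradeoffs for Distributed Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsianos, Lawlor and Rabbat bounded the error of distributed dual averaging when processors communicate periodically, and when they communicate at increasing intervals. We derive both bounds, with their constants, for every node and in any norm, from one short self-contained argument. The argument compares the nodes with a point that sees one iteration ahead, and observes that the largest disagreement so far is at most one third of itself plus the drift over one mixing window. It applies to every communication schedule and removes the factor $\log T$. When the $j$th interval has length $j^p$, it also extends convergence from $p<1/2$ to $p<1$. A two-node example shows that this range and the resulting exponent are exact.
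\end{abstract}

\section{Introduction}

How much accuracy does a network lose when its processors skip rounds of communication, and what must we know about the schedule to answer this? We consider these questions for the problem
\begin{align} \label{eq:problem}
\underset{x\in\mathcal X}{\operatorname{minimize}}\ F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{align}
where the convex function $f_i$ is known only to processor $i$. Distributed dual averaging (DDA), due to Duchi, Agarwal and Wainwright~\cite{DAW}, solves~\eqref{eq:problem} by combining Nesterov's method~\cite{Nesterov} with averaging between neighbors. The main result of Tsianos, Lawlor and Rabbat~\cite{TLR} is a pair of error bounds for DDA with sparse communication, restated in \eqref{eq:goal_h} and \eqref{eq:goal_p} below. Their rules for choosing the network size and the communication frequency follow from these bounds.

The proof in~\cite{TLR} imports the basic theorem of~\cite{DAW}, which rests on a regret bound obtained through conjugate functions. It then expands each dual variable in all past subgradients, estimates every power of the consensus matrix in the expansion, and splits the sum at a point depending on the horizon. This is done once for each schedule. Expansion in matrix powers is still the standard way to bound the network error; see the recent monograph~\cite{YPS}. In the Euclidean case, a one-step recursion in the Frobenius norm is shorter, but it costs a factor $\sqrt n$ at an individual node, where~\cite{TLR} pays only a logarithm. Network error bounds that are logarithmic in $n$ and free of the horizon are known for modified algorithms that use blocking and accelerated gossip~\cite{Wan,Yang}.

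Our proof has two steps. First, we compare all nodes with the point computed from the \emph{next} average dual variable. Its regret telescopes, and the optimization error and the network error are then paid for together, as one distance to that point. Second, we bound the diameter of the dual variables by looking back one window from the time at which it is largest. There is no conjugate function, no expansion over the past and no series to split. A schedule enters only through a count of its communications.

The tools are classical. Looking ahead is the be-the-leader argument of Kalai and Vempala~\cite{KV}; see~\cite[Sec.~4.4]{Bubeck} for its use in centralized dual averaging and~\cite{JGS} for related comparisons under delayed feedback. The use of the average dual variable, of the stability of the proximal map and of an $\ell_1$--$\ell_2$ mixing estimate follows~\cite{DAW}. Contraction of the diameter goes back to Markov and Dobrushin~\cite{Dobrushin} and is standard for consensus, both without disturbances~\cite{NOR} and with them~\cite{SJ,DSBV}. Koloskova et al.~\cite{Koloskova} use contraction over a window to unify decentralized gradient methods for smooth Euclidean problems. Our contribution is to combine these ideas into a short proof of the full result of~\cite{TLR} for the unmodified algorithm. None of the cited results is assumed.

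Section~\ref{sec:dda} states the bounds and gives the main argument. Sections~\ref{sec:tradeoff} and~\ref{sec:sparse} apply it to communication at every iteration and to sparse communication. Section~\ref{sec:example} tests the rates on an example, and Section~\ref{sec:conclusions} concludes. The arithmetic that matches the constants of~\cite{TLR} is completed in the Appendix.

\section{Distributed Convex Optimization}
\label{sec:dda}

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, and let $\norm{\cdot}$ be any norm, with dual $\norm{\cdot}_*$. As in~\cite{DAW,TLR}, each $f_i$ is convex and $L$-Lipschitz, with subgradients of dual norm at most $L$. The proximal function $\psi\colon\mathbb R^d\to[0,\infty)$ is $1$-strongly convex, and $x^*$ is a solution of~\eqref{eq:problem} with $\psi(x^*)\le R^2$. The consensus matrix $P$ is doubly stochastic. With $J=\frac1n\vc 1\vc 1^\top$, we assume\footnote{In~\cite{TLR}, $\lambda_2$ is called the second largest eigenvalue of $P$. That value satisfies the norm inequality when $P$ is symmetric and positive semidefinite. For general $P$, the second largest eigenvalue of $P^\top P$ satisfies it with equality. Some such reading is needed in~\cite{TLR} too: the simple random walk on a $4$-cycle has second eigenvalue $0$ and never mixes.}
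\begin{align} \label{eq:gap}
\norm{P-J}_2\le\sqrt{\lambda_2},\qquad \gamma=1-\sqrt{\lambda_2}>0 .
\end{align}

\subsection{Distributed Dual Averaging and its Error Bounds}

Fix positive step sizes $a(0)=a(1)\ge a(2)\ge\cdots$ and define
\begin{align*}
\Pi_t(z)=\argmin_{x\in\mathcal X}\Big\{\ip{z}{x}+\frac{\psi(x)}{a(t)}\Big\}.
\end{align*}
Let $\vc z(t)$ and $\vc g(t)$ be the arrays with rows $z_i(t)$ and $g_i(t)$. Starting from $\vc z(0)=0$, DDA computes
\begin{align} \label{eq:dda}
x_i(t)=\Pi_t(z_i(t)),\qquad g_i(t)\in\partial f_i(x_i(t)),\qquad \vc z(t+1)=W_{t+1}\vc z(t)+\vc g(t).
\end{align}
Iteration $t$ is either \emph{expensive}, with $W_t=P$, or \emph{cheap}, with $W_t=I$. We write $H_T$ for the number of expensive iterations among the first $T$. The error at node $i$ is
\begin{align*}
\Err_i(T)=F\Big(\frac1T\sum_{t=1}^Tx_i(t)\Big)-F(x^*).
\end{align*}

\textbf{The result to be proved.} Let $a(t)=A/\sqrt t$ and $\ell=\log(T\sqrt n)$. We assume $\ell\ge1$, as is implicit in~\cite{TLR}, where constants are absorbed into this factor. If the expensive iterations are $h+1,2h+1,\dots$,\footnote{This is the schedule in the formulas of~\cite{TLR}, where $H_T=\lfloor(T-1)/h\rfloor$ and $h=1$ means communication at every iteration. The prose there calls the period $h+1$.} then at every node
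\begin{align} \label{eq:goal_h}
\Err_i(T)\le\Big(\frac{R^2}{A}+AL^2B_h\Big)\frac{\ell}{\sqrt T},\qquad B_h=1+18h+\frac{12h}{\gamma}.
\end{align}
If the $j$th expensive iteration is $\lceil 1^p+\dots+j^p\rceil$, with $0<p<\frac12$, then at every node
\begin{align} \label{eq:goal_p}
\Err_i(T)\le\Big(\frac{R^2}{A}+AL^2B_p\Big)\frac{\ell}{T^{1/2-p}},\qquad B_p=7+\frac{12p+12}{(3p+1)\gamma}+\frac{12}{2p+1}.
\end{align}
Choosing $A=R/(L\sqrt B)$, with $B=B_h$ or $B_p$, gives the constants $C_h=2RL\sqrt{B_h}$ and $C_p=2RL\sqrt{B_p}$ of~\cite{TLR}.

\textbf{A bound for every schedule.} Put
\begin{align} \label{eq:K}
K=\big\lceil\gamma^{-1}\log(5\sqrt n)\big\rceil .
\end{align}
For $t\ge1$, a \emph{window} $D_t$ is a positive integer such that any $D_t$ consecutive iterations in $\{1,\dots,t\}$ include at least $K$ expensive ones. This imposes nothing when $D_t>t$. Since $\vc z(0)=0$, the matrix $W_1$ has no effect, so iteration $1$ may be counted as expensive here. Set $D_0=0$. We prove that
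\begin{align} \label{eq:main}
\boxed{\ \Err_i(T)\le\frac{R^2}{Ta(T)}+\frac{L^2}{T}\sum_{t=0}^Ta(t)\,(1+6D_t)\ }
\end{align}
for all $i$ and all $T\ge1$. Both steps of the proof use the diameter
\begin{align*}
\diam\vc z=\max_{i,j}\norm{z_i-z_j}_*,\qquad \Delta(t)=\diam\vc z(t).
\end{align*}

\subsection{Looking One Iteration Ahead}

Let $x=\Pi_t(z)$ and $x'=\Pi_t(z')$. By strong convexity, the objective defining $x$ is larger at $x'$ than at $x$ by at least $\norm{x-x'}^2/(2a(t))$, and the same holds with the roles exchanged. Adding the two inequalities gives $\norm{x-x'}^2\le a(t)\ip{z-z'}{x'-x}$, so
\begin{align} \label{eq:lip}
\norm{\Pi_t(z)-\Pi_t(z')}\le a(t)\norm{z-z'}_* .
\end{align}

Let bars denote averages over the nodes. Double stochasticity gives $\bar z(t+1)=\bar z(t)+\bar g(t)$, so every $z_j(t)$ is within $\Delta(t)+L$ of $\bar z(t+1)$. Put $y(t)=\Pi_t(\bar z(t+1))$. For any nodes $i$ and $j$, Lipschitz continuity, the subgradient inequality and~\eqref{eq:lip} give
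\begin{align} \label{eq:onestep}
f_j(x_i(t))-f_j(x^*)
&\le L\norm{x_i(t)-x_j(t)}+\ip{g_j(t)}{x_j(t)-y(t)}+\ip{g_j(t)}{y(t)-x^*}\notag\\
&\le La(t)\big(2\Delta(t)+L\big)+\ip{g_j(t)}{y(t)-x^*}.
\end{align}

Let $V(t)=\ip{\bar z(t+1)}{y(t)}+\psi(y(t))/a(t)$ be the minimum that $y(t)$ attains, and let $V(-1)=0$. Since $\psi\ge0$ and the step sizes do not increase,
\begin{align*}
V(t)-\ip{\bar g(t)}{y(t)}=\ip{\bar z(t)}{y(t)}+\frac{\psi(y(t))}{a(t)}\ge V(t-1).
\end{align*}
Summing, and then comparing $y(T)$ with $x^*$, we get
\begin{align} \label{eq:leader}
\sum_{t=0}^T\ip{\bar g(t)}{y(t)}\le V(T)\le\sum_{t=0}^T\ip{\bar g(t)}{x^*}+\frac{R^2}{a(T)}.
\end{align}
Now average~\eqref{eq:onestep} over $j$, sum over $t$ and apply~\eqref{eq:leader}. As $F$ is convex and $F(x_i(0))\ge F(x^*)$,
\begin{align} \label{eq:basic}
T\Err_i(T)\le\sum_{t=0}^T\big(F(x_i(t))-F(x^*)\big)\le\frac{R^2}{a(T)}+L\sum_{t=0}^Ta(t)\big(L+2\Delta(t)\big).
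\end{align}

\subsection{Looking One Window Back}

Any $m\ge K$ consensus steps shrink the diameter by a factor of at least three. To see this, let $w$ be the difference of rows $i$ and $j$ of $P^m$. Since $(P-J)^m=P^m-J$, we have $w=(e_i-e_j)^\top(P-J)^m$, and so $\norm{w}_1\le\sqrt n\norm{w}_2\le\sqrt{2n}\,e^{-\gamma K}\le\sqrt2/5<1/3$. The entries of $w$ sum to zero, so rows $i$ and $j$ of $P^m\vc z$ differ by $\sum_\nu w_\nu(z_\nu-z_1)$. Therefore
\begin{align} \label{eq:contract}
\diam(P^m\vc z)\le\tfrac13\diam\vc z\qquad\text{for } m\ge K.
\end{align}

The diameter is a seminorm, multiplication by a stochastic matrix does not increase it, and $\diam\vc g(t)\le2L$. If iterations $s+1,\dots,u$ include $m$ expensive ones, then $\vc z(u)$ is $P^m\vc z(s)$ plus $u-s$ subgradient arrays, each multiplied by a stochastic matrix. Hence
\begin{align} \label{eq:drift}
\Delta(u)\le\diam\big(P^m\vc z(s)\big)+2L(u-s).
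\end{align}
Taking $s=0$ shows that $\Delta(u)\le2Lu$.

Fix $t$, and choose $u\in\{0,\dots,t\}$ to maximize $\Delta(u)$. If $u\le D_t$, then $\Delta(u)\le2LD_t$. Otherwise take $s=u-D_t$ in~\eqref{eq:drift}. Then $m\ge K$, and~\eqref{eq:contract} and the choice of $u$ give
\begin{align*}
\Delta(u)\le\tfrac13\Delta(u)+2LD_t .
\end{align*}
In both cases
\begin{align} \label{eq:network}
\Delta(t)\le\Delta(u)\le3LD_t .
\end{align}
Substituting~\eqref{eq:network} into~\eqref{eq:basic} proves~\eqref{eq:main}.\hfill$\blacksquare$

\section{Communication/Computation Tradeoff}
\label{sec:tradeoff}

It remains to choose a window for each schedule and to convert iterations into time. For $a(t)=A/\sqrt t$ we will use
\begin{align} \label{eq:steps}
\sum_{t=0}^Ta(t)\le A\Big(2+\int_1^T\frac{dv}{\sqrt v}\Big)=2A\sqrt T .
\end{align}

\subsection{Time Model}

In the model of~\cite{TLR}, a local subgradient takes $1/n$ time units and an exchange with one neighbor takes $r$. On a $k$-regular graph, $T$ iterations therefore take
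\begin{align} \label{eq:time}
\tau=\frac Tn+H_Tkr\quad\text{time units}.
\end{align}
Let $\tau(\epsilon)$ be the time at which the error bound reaches $\epsilon$. In computing and optimizing it, we follow~\cite{TLR} in dropping logarithmic factors and treating $T$, $n$ and $h$ as real variables.

\subsection{Simple Case: No Cheap Iterations}

Here $D_t=K$ is a window. By~\eqref{eq:main} and~\eqref{eq:steps}, the best choice of $A$ gives $\Err_i(T)\le2RL\sqrt{(2+12K)/T}$, so $\tau(\epsilon)$ is proportional to $\epsilon^{-2}(\frac1n+kr)$.

\textbf{Complete graph.} Take $P=J$ and $k=n-1$. The proof uses $K$ only through~\eqref{eq:contract}, which now holds with $K=1$, so there is no logarithm to drop. Minimizing $\frac1n+(n-1)r$ gives $n_{opt}=1/\sqrt r$.

\textbf{Expander.} If $k$ is fixed and $\gamma$ is bounded away from zero, then $K=O(\log n)$. The factor $\frac1n+kr$ decreases to $kr$, which is the diminishing speedup found in~\cite{TLR}.

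\section{General Case: Sparse Communication}
\label{sec:sparse}

\subsection{Periodic Communication}

With period $h$, we may take $D_t=Kh$. Then~\eqref{eq:main} and~\eqref{eq:steps} give
\begin{align} \label{eq:periodic}
\Err_i(T)\le\Big(\frac{R^2}{A}+AL^2(2+12Kh)\Big)\frac1{\sqrt T}.
\end{align}
For $T\ge5$ we have $K\le1+\ell/\gamma$, so $2+12Kh\le2+12h+12h\ell/\gamma\le B_h\ell$. This proves~\eqref{eq:goal_h}; the case $T\le4$ is in the Appendix. Note that~\eqref{eq:periodic} contains no $\log T$.

Write $\beta=18+12/\gamma$. By~\eqref{eq:goal_h} and~\eqref{eq:time},
\begin{align}
\tau(\epsilon)\le\frac{4R^2L^2}{\epsilon^2}\,(1+\beta h)\Big(\frac1n+\frac{kr}{h}\Big).
\end{align}
The right side is smallest at $h_{opt}=\sqrt{nkr/\beta}$, where it equals $4R^2L^2\epsilon^{-2}(n^{-1/2}+\sqrt{\beta kr})^2$. This is $O(n)$ on complete graphs, and a constant plus $O(n^{-1/2})$ on expanders, as in~\cite{TLR}.

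\subsection{Growing Intercommunication Intervals}

Let $p>0$ and $\sigma_j=1^p+\dots+j^p$, with $\sigma_0=0$. The expensive iterations are $\lceil\sigma_1\rceil,\lceil\sigma_2\rceil,\dots$, so that $H_T=\max\{j:\sigma_j\le T\}$, as in~\cite{TLR}. From $j^{p+1}/(p+1)\le\sigma_j\le j^{p+1}$ we get $H_T=\Theta(T^{1/(p+1)})$.

Given $t\ge1$, let $j$ be the first index with $\sigma_j\ge t$. Consecutive points among $\sigma_0,\dots,\sigma_j$ are at most $j^p$ apart, so each interval $(v,v+j^p]\subseteq(0,t]$ contains one of them. Thus $D_t=\lceil Kj^p\rceil$ is a window. Since $j\le t$ and $j\le H_t+1$,
\begin{align} \label{eq:window_p}
D_t\le Kt^p+1\qquad\text{and}\qquad D_t=O\big(Kt^{\frac p{p+1}}\big).
\end{align}
Substituting the first estimate into~\eqref{eq:main} gives~\eqref{eq:goal_p}; the constants are checked in the Appendix. The second estimate gives more. For every $p>0$, and $a(t)=A/t^q$ with $0<q<1$,
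\begin{align} \label{eq:sharp}
\Err_i(T)=O\big(T^{q-1}+KT^{\frac p{p+1}-q}\big),
\end{align}
where the implied constant depends only on $p,q,A,L$ and $R$. The corresponding estimate in~\cite{TLR} contains a term of order $T^{p-q}$. For $q=\frac12$, the range of convergence thus grows from $p<\frac12$ to $p<1$.

Finally, \eqref{eq:time} becomes\footnote{The running time displayed in~\cite{TLR} has the exponent $p/(p+1)$. The count of $H_T$ earlier in that paper agrees with the one used here.} $\tau=T/n+\Theta(krT^{1/(p+1)})$. The share of time spent on communication tends to zero, and the cost of $T$ iterations is asymptotic to $T/n$.

\section{Evaluation on a Two-Node Problem}
\label{sec:example}

Take $n=2$, $P=J$, $\mathcal X=\mathbb R$, $\psi(x)=x^2/2$, and
\begin{align*}
f_1(x)=|x|+2x,\qquad f_2(x)=|x|-2x,\qquad F(x)=|x|.
\end{align*}
Use the subgradients $\operatorname{sign}(x)\pm2$, with $\operatorname{sign}(0)=0$. By induction $z_2(t)=-z_1(t)$, so a consensus step resets both dual variables to zero before the new subgradients are added. Moreover, $g_1(t)\ge1$ for all $t$.

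Cut $\{1,\dots,T\}$ into at most $H_T+1$ blocks, starting a new block at each expensive iteration. At the $m$th iteration of a block we have $z_1(t)\ge m$, so a block of length $b$ contributes at least $b^2/2$ to $\sum_tz_1(t)$. Since $x_1(t)=-a(t)z_1(t)$, the Cauchy--Schwarz inequality gives, for every schedule,
\begin{align} \label{eq:lower}
\Err_1(T)=\frac1T\sum_{t=1}^Ta(t)z_1(t)\ge\frac{a(T)}{2T}\sum_{\text{blocks}}b^2\ge\frac{Ta(T)}{2(H_T+1)}.
\end{align}

With intervals $j^p$ and $a(t)=A/\sqrt t$, this is $\Omega(T^{\frac p{p+1}-\frac12})$, which matches~\eqref{eq:sharp}. Convergence on all problems therefore holds exactly when $p<1$. This agrees with the failure at $p=1$ observed experimentally in~\cite{TLR}.

The example also limits one informal conclusion of~\cite{TLR}, where the inequality $C_p<C_1$ (with $C_1$ the constant for $h=1$) is taken to suggest that growing intervals are faster than communication at every iteration. The inequality is correct, and a speedup was measured there. It cannot hold for all problems as $\epsilon\to0$, however. For fixed $A$, $r$ and $0<p<1$, the example needs time $\Omega(\epsilon^{-2(1+p)/(1-p)})$, while communication at every iteration needs only $O(\epsilon^{-2})$.

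\section{Conclusions and Future Work}
\label{sec:conclusions}

Both error bounds of~\cite{TLR} follow from~\eqref{eq:main}, which depends on the schedule only through the number of iterations needed to collect $K$ consensus steps. The example settles the exponent of $T$ for polynomially growing intervals and step sizes $A/\sqrt t$. It does not address the best joint dependence on $n$ and $\gamma$, which would require examples on larger graphs.

\begin{thebibliography}{99}

\bibitem{DAW} J.~C. Duchi, A.~Agarwal, and M.~J. Wainwright, ``Dual averaging for distributed optimization: Convergence analysis and network scaling,'' \emph{IEEE Trans. Automatic Control}, vol.~57, no.~3, pp.~592--606, 2012.

\bibitem{Nesterov} Y.~Nesterov, ``Primal-dual subgradient methods for convex problems,'' \emph{Mathematical Programming}, vol.~120, pp.~221--259, 2009.

\bibitem{TLR} K.~I. Tsianos, S.~Lawlor, and M.~G. Rabbat, ``Communication/computation tradeoffs in consensus-based distributed optimization,'' arXiv:1209.1076, 2012.

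\bibitem{YPS} D.~Yuan, A.~Proutiere, and G.~Shi, \emph{Multi-agent Online Optimization}, arXiv:2612.43892.

\bibitem{Wan} Y.~Wan, T.~Wei, M.~Song, and L.~Zhang, ``Nearly optimal regret for decentralized online convex optimization,'' in \emph{Proc. COLT}, 2024.

\bibitem{Yang} S.~Yang, W.~Yang, W.~Jiang, Y.~Wan, and L.~Zhang, ``Optimal regret for communication-efficient decentralized online learning,'' arXiv:2610.38334, 2026.

\bibitem{KV} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Computer and System Sciences}, vol.~71, no.~3, pp.~291--307, 2005.

\bibitem{Bubeck} S.~Bubeck, \emph{Convex Optimization: Algorithms and Complexity}, arXiv:1405.4980, 2014.

\bibitem{JGS} P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari, ``Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms,'' in \emph{Proc. AAAI}, 2016.

\bibitem{Dobrushin} R.~L. Dobrushin, ``Central limit theorem for nonstationary Markov chains. I,'' \emph{Theory of Probability and its Applications}, vol.~1, no.~1, pp.~65--80, 1956.

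\bibitem{NOR} A.~Nedi\'c, A.~Olshevsky, and M.~G. Rabbat, ``Network topology and communication-computation tradeoffs in decentralized optimization,'' arXiv:1709.08765, 2017.

\bibitem{SJ} G.~Shi and K.~H. Johansson, ``Multi-agent robust consensus: Convergence analysis and application,'' arXiv:1108.3226, 2011.

\bibitem{DSBV} G.~De~Pasquale, K.~D. Smith, F.~Bullo, and M.~E. Valcher, ``Dual seminorms, ergodic coefficients and semicontraction theory,'' arXiv:2201.03103, 2022.

\bibitem{Koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.

\end{thebibliography}

\section{Appendix}

\subsection{Proof of equation \eqref{eq:goal_p} for $T\ge5$}

Put $\kappa=12/(2p+1)$, so that $\kappa>6$. Since $t^{p-1/2}$ is decreasing, $\sum_{t=1}^Tt^{p-1/2}\le T^{p+1/2}/(p+\frac12)$. Together with~\eqref{eq:steps} and~\eqref{eq:window_p}, this gives
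\begin{align*}
\sum_{t=0}^Ta(t)(1+6D_t)\le14A\sqrt T+6KA\sum_{t=1}^Tt^{p-1/2}\le A(14+\kappa K)\,T^{p+1/2}.
\end{align*}
For $T\ge5$ we have $K\le1+\ell/\gamma$ and $\ell>1.6$. The latter gives $(7+\kappa)(\ell-1)>7$. Hence
\begin{align*}
14+\kappa K\le14+\kappa+\frac{\kappa\ell}{\gamma}\le\Big(7+\kappa+\frac\kappa\gamma\Big)\ell\le B_p\ell,
\end{align*}
where the last step uses $3p+1\le(p+1)(2p+1)$. Substituting into~\eqref{eq:main} and using $\ell T^p\ge1$ in its first term proves~\eqref{eq:goal_p}.

\subsection{Proof of equations \eqref{eq:goal_h} and \eqref{eq:goal_p} for $T\le4$}

Insert $\Delta(t)\le2Lt$ into~\eqref{eq:basic}. Since $\sum_{t=0}^Ta(t)(1+4t)\le A(2+4T)\sqrt T\le18A\sqrt T$, every schedule satisfies
\begin{align*}
\Err_i(T)\le\Big(\frac{R^2}A+18AL^2\Big)\frac1{\sqrt T}.
\end{align*}
Both bounds follow, because $\ell\ge1$, $B_h\ge31$ and $B_p\ge7+2\kappa>19$.

\end{document}
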